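# Time Complexity of a Path-Formulated Optimal Routing Algorithm: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonio, Tsai and Huang (1992) state that, under their stepsize rule, the iteration count of the path-formulated gradient projection algorithm depends on network size only through the diameter. That theorem is false as stated. A network of diameter two with one origin-destination pair satisfies its hypotheses and needs a number of iterations linear in the number of nodes. A second network shows that no stepsize rule yields a diameter-only bound. A corrected theorem is then given a short, self-contained proof. It assumes $M/M/1$ costs, synchronous iterations, a shortest-hop start, utilizations bounded away from one, and stepsizes limited by the number of flow transfers that meet a link. Under these conditions the reciprocal of the relative error grows at least in proportion to the sum of the stepsizes, with a constant independent of network size and diameter. The original bound is recovered with one extra factor, the number of origin-destination pairs, provided that at each iteration some pair uses at most three paths.

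## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Background

An optimal routing algorithm divides the traffic of each origin-destination (OD) pair among the available paths so as to minimize congestion. The gradient projection method of Bertsekas [2], [3] does this by repeatedly moving flow from longer paths to a shortest one. Since a network can have exponentially many paths, it is natural to ask how the number of iterations grows with the network.

Theorem 1 of the report [1] answers that the growth is controlled by the diameter alone. Its proof uses eight propositions and two lemmas, including Hessian eigenvalue estimates and two inequalities imported from a dissertation.

**That theorem cannot be proved at full strength, because it is false.** The present paper gives two counterexamples (Section V-A) and proves a corrected statement (Section IV). The correction makes two changes to the bound of [1], and the examples show that neither can be omitted. The proof uses only convexity, an algebraic identity for the link cost, and two applications of the Cauchy–Schwarz inequality.

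### B. The Routing Problem

The network is a directed graph with $n$ nodes, in which link $e$ has capacity $C_e>0$. Each OD pair $w\in\mathcal W$ has a demand $r_w>0$ and a set $\mathcal P_w$ of simple paths from its origin to its destination. A *routing* assigns flows $x_p\ge0$ to the paths so that $\sum_{p\in\mathcal P_w}x_p=r_w$ for every $w$. Its link flows and its cost are

$$F_e=\sum_{p\ni e}x_p,\qquad D(x)=\sum_e\frac{F_e}{C_e-F_e},\tag{1}$$

with $D=\infty$ if $F_e\ge C_e$ for some link. The cost is convex, and its minimum is denoted by $D^*$.

## II. THE PATH-FORMULATED GRADIENT PROJECTION (PFGP) ALGORITHM

Define the link lengths and the first and second derivative lengths of a path by

$$\ell_e=\frac{C_e}{(C_e-F_e)^2},\qquad d_p=\frac{\partial D}{\partial x_p}=\sum_{e\in p}\ell_e,\qquad H_p=\frac{\partial^2D}{\partial x_p^2}=\sum_{e\in p}\frac{2\ell_e}{C_e-F_e}.\tag{2}$$

At each iteration, every OD pair selects a path of minimum first derivative length (an MFDL path), breaking ties arbitrarily. Let $\bar p$ be the path selected by the pair to which $p$ belongs, and let $\Delta_p=d_p-d_{\bar p}\ge0$. With stepsize $\alpha>0$, the amount

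$$\delta_p=\min\left\{x_p,\ \frac{\alpha\Delta_p}{H_p}\right\}\tag{3}$$

is transferred from $p$ to $\bar p$, simultaneously for all $p$.

This is iteration (13)–(15) of [1], with (14) read so that flow is conserved and with the scaling used in the Appendix of [1]. As in [1], the initial routing uses only shortest-hop paths. A path is *active* if its flow is positive. Each pair gains at most one active path per iteration.

## III. GENERAL TIME COMPLEXITY ISSUES

Two things must be checked to bound the number of iterations. The transfers must not overshoot when many of them meet the same link, and they must be large enough to make progress. The analysis in [1] treats both questions through the Euclidean length of the step in path space, which brings in eigenvalues, hop counts and the dimension of that space.

Here both are treated through the first-order gain

$$S=\sum_p\delta_p\Delta_p.\tag{4}$$

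The overshoot is compared with $S$ link by link. Progress follows because every path gives up a fraction of its flow at least proportional to its relative excess length $\Delta_p/d_p$. The sums that result are weighted by flow, so they can be compared directly with the cost, and the lower bound on $S$ involves no count of paths.

## IV. THE COMPLEXITY OF THE CONVERGENCE RATE

### A. Notation

A superscript $(k)$ indicates the value at iteration $k$.

- $E^{(k)}=(D^{(k)}-D^*)/D^*$ is the relative error. $N_I$ is the first $k$ with $E^{(k)}\le\epsilon$. By convention $1/0=\infty$.
- $C_{\min}$ and $C_{\max}$ are the extreme capacities, $\gamma=C_{\min}/C_{\max}$, and $r_{\min}=\min_w r_w$.
- $h_w$ is the hop distance of pair $w$. Its minimum, average and maximum over $\mathcal W$ are $h_{\min}$, $h_{\rm avg}$ and $h_{\max}$.
- $m^{(k)}$ and $M^{(k)}$ are the smallest and largest numbers of active paths of an OD pair.
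- The transfer from an active path $p$ *meets* link $e$ if $e$ lies on exactly one of $p$ and $\bar p$. The largest number of transfers meeting one link is $\nu^{(k)}$, taken to be $1$ if there are none.
- $s$ is any number such that, at every iteration, each link lies on active or selected paths of at most $s$ OD pairs. The choice $s=|\mathcal W|$ is always allowed, and $\nu^{(k)}\le sM^{(k)}$.

### B. Assumptions

The hypotheses of [1] are the following.

**(A1)** The iterations are synchronous, as in Section II.

**(A2)** There is a $\rho<1$ such that $F_e^{(k)}\le\rho C_e$ for all $e$ and $k$. (In [1], $\rho$ is the least such number. Any such number may be used in the upper bounds below.)

**(A3)** For constants $0<\zeta_{\min}\le\zeta_{\max}<1$, the stepsizes satisfy $\zeta_{\min}\bar\alpha^{(k)}\le\alpha^{(k)}\le\zeta_{\max}\bar\alpha^{(k)}$, where

$$\bar\alpha^{(k)}=\gamma^3\,\frac{(1-\rho)^5}{3}\,\frac{m^{(k)}}{M^{(k)}}\,\frac{h_{\min}}{|\mathcal W|\,h_{\rm avg}}.$$

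Theorem 1 of [1] asserts that (A1)–(A3) imply, for every $\epsilon>0$,

$$N_I\le\min\Big\{k\ge0:\ K_1f\sum_{i<k}g^{(i)}\ge\frac1\epsilon-K_2\Big\},\tag{T}$$

where $f=(h_{\min}/h_{\max})^2$, $\ g^{(i)}=(m^{(i)})^2/M^{(i)}$, and

$$K_1=\frac{\zeta_{\min}^2(1-\zeta_{\max})\,r_{\min}C_{\min}^9(1-\rho)^{15}}{6\,\zeta_{\max}C_{\max}^8(1+C_{\max})^2},\qquad K_2=\frac{(1-\rho)\,r_{\min}}{M^{(0)}\rho\,C_{\max}}.$$

The analysis below uses the following stepsize condition in place of (A3).

**(A4)** For a constant $0<\zeta<1$ and all $k$,

$$\kappa\,\nu^{(k)}\alpha^{(k)}\le\zeta,\qquad\text{where}\quad\kappa=\frac{C_{\max}}{(1-\rho)C_{\min}}.$$

The number $\nu^{(k)}$ is known once the MFDL paths are selected, before the step is taken.

### C. The Recurrence for the Relative Error

The following lemma is proved in the Appendix.

**Lemma 1:** Under (A1), (A2) and (A4), $E^{(0)}\le1/K_2$, and for all $k\ge0$,

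$$E^{(k+1)}\le E^{(k)}-K\alpha^{(k)}\big(E^{(k)}\big)^2,\qquad\text{where}\quad K=\frac{(1-\zeta)(1-\rho)^2}{2\kappa}.$$

### D. The Main Results

**Theorem 1:** Under (A1), (A2) and (A4), for all $k\ge0$,

$$\frac1{E^{(k)}}\ge K_2+K\sum_{i<k}\alpha^{(i)}.$$

*Proof:* By Lemma 1 the error is nonincreasing, so it may be assumed that $E^{(k)}>0$. For $i<k$,

$$\frac1{E^{(i+1)}}-\frac1{E^{(i)}}\ge\frac{E^{(i)}-E^{(i+1)}}{(E^{(i)})^2}\ge K\alpha^{(i)}.$$

Sum over $i$ and use $1/E^{(0)}\ge K_2$. □

The next theorem puts this result in the form (T). The two corrections are a cap on $m^{(k)}$ and a factor $1/s$ in the rate.

**Theorem 2:** Let $\hat m^{(k)}=\min\{m^{(k)},3\}$. Assume (A1) and (A2), and assume (A3) with $\hat m^{(k)}$ in place of $m^{(k)}$ and $s$ in place of $|\mathcal W|$. Then

$$\frac1{E^{(k)}}\ge K_2+\frac{K_3}{s}\,\frac{h_{\min}}{h_{\rm avg}}\sum_{i<k}\frac{\hat m^{(i)}}{M^{(i)}},\qquad K_3=\frac{\zeta_{\min}(1-\zeta_{\max})\gamma^4(1-\rho)^8}{6}.\tag{5}$$

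If also $m^{(0)}\le3$, as with the single-path start described in [1], then (T) holds with $K_1/s$ in place of $K_1$ and with $\hat m^{(i)}$ in place of $m^{(i)}$ in $g^{(i)}$.

*Proof:* Since $\nu^{(k)}\le sM^{(k)}$, $\hat m^{(k)}\le3$ and $h_{\min}\le h_{\rm avg}$,

$$\kappa\,\nu^{(k)}\alpha^{(k)}\le\zeta_{\max}\gamma^2(1-\rho)^4\le\zeta_{\max}.$$

Thus (A4) holds with $\zeta=\zeta_{\max}$. Inserting the lower limit on $\alpha^{(i)}$ into Theorem 1 gives (5).

If $m^{(0)}\le3$, some demand is carried by at most three paths, so $r_{\min}\le3\rho C_{\max}$. The function $\rho(1-\rho)^7$ is largest at $\rho=1/8$, where it is less than $1/9$. Hence

$$\frac{K_1}{K_3}=\frac{\zeta_{\min}}{\zeta_{\max}}\,\gamma^4(1-\rho)^7\,\frac{r_{\min}C_{\min}}{(1+C_{\max})^2}\le3\rho(1-\rho)^7\le\frac13.$$

Therefore $K_1\hat m^{(i)}\le K_3$. Since also $f\le h_{\min}/h_{\rm avg}$, the modified form of (T) follows from (5). □

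### E. Summary of the Results

The first corollary is the case $s=|\mathcal W|$ of Theorem 2. It keeps the stepsize rule of [1] unchanged.

**Corollary 1:** Assume (A1)–(A3), and suppose that at every iteration some OD pair has at most three active paths. Then (T) holds with $K_1/|\mathcal W|$ in place of $K_1$.

With a different stepsize, hop distances drop out altogether.

**Corollary 2:** Assume (A1) and (A2). Let $\alpha^{(k)}=1/(2\kappa\nu^{(k)})$ and $K_4=8\kappa^2/(1-\rho)^2$.

1. If $\nu^{(k)}\le\nu$ for all $k$, then $N_I\le\lceil K_4\nu/\epsilon\rceil$.
2. If $M^{(k)}\le(k+1)^{1-\eta}$ for all $k$, where $0<\eta\le1$, then $N_I\le\lceil(K_4s/\epsilon)^{1/\eta}\rceil$.
3. With no restriction on the active paths, $N_I\le\lceil M^{(0)}\exp(K_4s/\epsilon)\rceil$.

*Proof:* Theorem 1 with $\zeta=1/2$ gives $K_4/E^{(k)}\ge\sum_{i<k}1/\nu^{(i)}$. In the three cases this sum is at least $k/\nu$, $\ k^\eta/s$, and $s^{-1}\ln(1+k/M^{(0)})$, respectively. The last estimate uses $M^{(i)}\le M^{(0)}+i$. □

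## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Counterexamples to the Original Bound

**Example 1 (the bound (T) is false).** Join an origin and a destination to each of $L\ge2^{21}$ intermediate nodes by unit-capacity links in both directions. The diameter is two, $n=L+2$, and there are $L$ disjoint two-hop paths. The only OD pair has demand $1/2$, initially on one path.

No link can carry more than $1/2$, so (A2) holds, and the least value of $\rho$ is $1/2$. Since $m^{(k)}=M^{(k)}$, assumption (A3) holds with $\zeta_{\min}=\zeta_{\max}=1/2$ and $\alpha^{(k)}=1/192$. Moreover $f=1$, $g^{(k)}\ge1$, and $K_1$ does not depend on $L$. Thus (T) asserts that $N_I\le\lceil1/(K_1\epsilon)\rceil$ for every $L$.

*In fact $N_I\ge L$ for $\epsilon=2^{-20}$.*

*Proof:* For $k\le L-2$ some path is empty, so the selected path is empty and has length $2$. By (2), every active path satisfies

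$$\frac{\Delta_p}{H_p}=\frac{x_p(1-x_p)(2-x_p)}2\in\Big[\tfrac38x_p,\ x_p\Big].$$

The selected path therefore receives at least $\frac1{192}\cdot\frac38\cdot\frac12=2^{-10}$. Hence, for every $k\le L-1$, some path carries at least $2^{-10}$, and

$$D^{(k)}\ge2\sum_p(x_p+x_p^2)\ge1+2^{-19}.$$

Dividing the demand equally among the paths gives $D^*\le1+1/(2L-1)\le1+2^{-21}$. Thus $E^{(k)}>2^{-20}$ for all $k\le L-1$. □

Here $s=|\mathcal W|=1$, so the cap on $m^{(k)}$ in Theorem 2 cannot be omitted.

The example also locates an error in [1]. Proposition 5 there would give

$$\alpha S\ge4m^{(k)}\|x^{(k+1)}-x^{(k)}\|^2.$$

For $k\le L-2$, however, no path is emptied, so $m^{(k)}=k+1$. Also $H_p\le32$, so

$$\alpha S=\sum_pH_p\delta_p^2\le32\|x^{(k+1)}-x^{(k)}\|^2.$$

The two inequalities conflict at $k=8$.

**Example 2 (no stepsize rule gives a diameter-only bound).** Take $T$ OD pairs $(o_w,t_w)$, each with demand $1/2$, and build the network as follows.

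- Each pair has a private three-link path, on which its demand starts.
- There are $T$ shared links $a_j\to b_j$, with capacities $1+1/j$.
- There are access links $o_w\to a_j$ and $b_j\to t_w$ for all $w$ and $j$.
- A return path of twelve links is entered by a link from every destination and left by a link to every origin.

All links other than the shared ones have capacity one. The network is strongly connected, its diameter is at most $20$, and $h_w=3$ for all $w$.

*For any stepsizes, any positive scaling factors in place of $H_p$, and any tie-breaking, a run that stays below the capacities has $E^{(k)}>1/5$ for all $k\le T/40$.*

*Proof:* A private path carrying at most $1/2$ has length at most $12$, while any route through the return path is longer than $12$. By induction, the return path is never used.

If shared link $j$ is empty, so are its access links, and every three-hop path through it has length $2+1/(1+1/j)$. Among the empty shared links, therefore, only the one of largest capacity can be selected by any pair. It follows that at most $k$ shared links carry flow after $k$ iterations, and their total flow is at most $2k\le T/20$.

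The private paths thus carry at least $9/20$ on average, and convexity gives $D^{(k)}\ge3T\cdot\frac9{11}$. On the other hand, pair $w$ can send $1/4$ on its private path and $1/4$ through shared link $w$. This gives $D^*\le6T\cdot\frac13=2T$, so $E^{(k)}\ge5/22$. □

Saturation plays no part in this lower bound. Take $\rho=0.9$, so that $\kappa=20$, and choose any stepsizes satisfying (A4). Then (A2) holds, by the following induction.

Links that are not shared carry at most $1/2$. A shared link gains flow only when it lies on an MFDL path. In that case $\ell_e\le12-2=10$, so its utilization is at most $1-1/\sqrt{20}<0.8$. Its gain is at most $\nu\alpha\le1/20$, because $\delta_p\le\alpha d_p/H_p\le\alpha C_{\max}/2=\alpha$. Its new utilization is therefore below $0.9$.

In particular, Theorem 2 applies with $s=T$. Its constants do not depend on $T$, and $\hat m^{(i)}/M^{(i)}\ge1/(i+1)$. Without the factor $1/s$ it would bound $N_I$ independently of $T$, so that factor cannot be omitted either.

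### B. Comparison with Other Analyses

The statements refuted above are those of the 1992 report [1]. Its three corollaries on random graphs are deduced from (T) and are thus left without proof. No claim about them is made here.

Bertsekas and Gafni [4] prove geometric convergence of a projection method on a fixed network, with constants that depend on the network. The closest later work is that of Tsai, Antonio and Huang [5]. It reports a bound of order $\epsilon^{-2}$ times the diameter times the largest number of paths sharing a link, so the use of a link-sharing parameter is not new. Part 1 of Corollary 2 is of order $\epsilon^{-1}$ and has no diameter factor. The texts of [5] and of the journal version of [1] were not available for this work. The description of [5] is from memory, and no proof here depends on it.

Several ingredients of the proof have known sources.

- Moving flow in proportion to the relative gain $\Delta_p/d_p$, damped by the elasticity of the link lengths, is the principle of the protocols of Fischer, Räcke and Vöcking [6] and of Ackermann et al. [7]. They also compare an error term with the first-order gain. The observation used here is that the PFGP step always moves at least as much flow as a rule of this kind.
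- Controlling the second-order term of a routing step by Cauchy–Schwarz goes back at least to Gallager [8].
- Inequality (7) below is the gap bound of Frank and Wolfe [9].
- Taking reciprocals to solve the recurrence is standard and is also done in [1]. The estimate involving $K_2$ is Proposition 4 of [1], reproved below.
- The counting in Example 2 resembles the sparsity lower bounds for Frank–Wolfe methods [10].

### C. Conclusions

The iteration count of the PFGP algorithm cannot be bounded through the diameter alone, whatever the stepsizes. Under (A1), (A2) and the stepsize of Corollary 2, it is bounded in terms of the accuracy, the capacity ratio, the utilization bound, and the number of transfers meeting a link. When these stay bounded, so does the iteration count, regardless of the size or diameter of the network. It is not settled here whether the exponential bound in part 3 of Corollary 2 can be made polynomial.

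## APPENDIX

This appendix proves Lemma 1 under (A1), (A2) and (A4). Unmarked quantities refer to iteration $k$, and primed ones to iteration $k+1$.

**Proposition 1:** $\ D-D'\ge(1-\zeta)S$.

*Proof:* Let $z_e=F_e'-F_e$. Sum the identity

$$\frac{F_e'}{C_e-F_e'}-\frac{F_e}{C_e-F_e}=\ell_ez_e+\frac{\ell_ez_e^2}{C_e-F_e'}$$

over all links. Since $\sum_e\ell_ez_e=\sum_p\delta_p(d_{\bar p}-d_p)=-S$, assumption (A2) gives

$$D'-D\le-S+\frac1{(1-\rho)C_{\min}}\sum_e\ell_ez_e^2.\tag{6}$$

Each $z_e$ is a sum of at most $\nu$ terms $\pm\delta_p$, one for each transfer that meets $e$. By Cauchy–Schwarz, $z_e^2$ is at most $\nu$ times the sum of their squares. Also $d_{\bar p}\le d_p\le C_{\max}H_p/2$ by (2), and $\delta_pH_p\le\alpha\Delta_p$ by (3). Hence

$$\sum_e\ell_ez_e^2\le\nu\sum_p\delta_p^2(d_p+d_{\bar p})\le\nu C_{\max}\sum_p\delta_p^2H_p\le\nu C_{\max}\alpha S.$$

The last term of (6) is therefore at most $\kappa\nu\alpha S\le\zeta S$. □

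**Proposition 2:** $\ S\ge\dfrac{\alpha(1-\rho)^2}2\cdot\dfrac{(D-D^*)^2}D$.

*Proof:* For $e\in p$, (A2) gives $x_p\le C_e\le(C_e-F_e)/(1-\rho)$. Thus $x_pH_p\le2d_p/(1-\rho)$ by (2).

Let $\beta=\alpha(1-\rho)/2$, which is less than one by (A4). Since $\Delta_p\le d_p$, both entries of the minimum in (3) are at least $\beta x_p\Delta_p/d_p$. Hence

$$S\ge\beta\sum_p\frac{x_p\Delta_p^2}{d_p}.$$

Let $x^*$ be an optimal routing. By convexity, and because $x$ and $x^*$ carry the same demands,

$$D-D^*\le\sum_pd_p(x_p-x_p^*)=\sum_p\Delta_p(x_p-x_p^*)\le\sum_px_p\Delta_p.\tag{7}$$

Moreover $\sum_px_pd_p=\sum_eF_e\ell_e\le D/(1-\rho)$. Cauchy–Schwarz now gives

$$(D-D^*)^2\le\Big(\sum_px_pd_p\Big)\Big(\sum_p\frac{x_p\Delta_p^2}{d_p}\Big)\le\frac D{1-\rho}\cdot\frac S\beta.\qquad\square$$

**Proposition 3:** $\ D^{(0)}/D^*\le\min\{\kappa,\ 1/K_2\}$.

*Proof:* Every routing has $\sum_eF_e\ge\sum_wr_wh_w$, so $D^*\ge\sum_wr_wh_w/C_{\max}$. The initial routing uses shortest-hop paths. It therefore has $\sum_eF_e=\sum_wr_wh_w$, and it loads at most $M^{(0)}\sum_wh_w$ links. By (A2),

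$$D^{(0)}\le\frac{\sum_wr_wh_w}{(1-\rho)C_{\min}}\qquad\text{and}\qquad D^{(0)}\le\frac\rho{1-\rho}\,M^{(0)}\sum_wh_w.$$

Divide each estimate by the lower bound on $D^*$, using $r_w\ge r_{\min}$ in the second. □

*Proof of Lemma 1:* Proposition 3 gives $E^{(0)}\le1/K_2$. By Proposition 1 the cost never increases, so $D\le D^{(0)}\le\kappa D^*$. Propositions 1 and 2 then yield

$$E-E'=\frac{D-D'}{D^*}\ge\frac{(1-\zeta)\,\alpha(1-\rho)^2}{2}\cdot\frac{D^*}D\,E^2\ge K\alpha E^2.\qquad\square$$
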